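# On the degrees of freedom in convex and higher order shape-restricted regression

Claude

*Autonomous unpublished manuscript*

**Abstract.** A function on $[0,1]$ is $k$-convex if its derivative of order $k-1$ is nondecreasing. For estimating such a function from $n$ observations with independent normal errors, it is shown that the expected divergence of the maximum likelihood estimator is at most $C_k[\log(en)+(n\Delta^2)^{1/(2k+1)}]$ for every design. Here $\Delta$ is the increase of that derivative divided by the error standard deviation. Exact first order limits are then found for the expected divergence, the risk and the expected residual sum of squares. They require that the design distributions approach an absolutely continuous limit at rate $o(n^{-1/(2k+1)})$, and that the derivative be bounded or the design equally spaced. No further smoothness is needed. These results extend the two theorems of Meyer and Woodroofe from $k=1$ to all $k$. Under the same conditions, multiplying the divergence by $1+1/(2k)$ gives the first order bias correction for the variance estimator; the multiplier is $5/4$ for convex regression.

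## 1. Introduction

Suppose that a function $\mu$ is observed with error,

$$y_i=\mu(x_i)+\sigma\varepsilon_i,\qquad i=1,\dots,n,\tag{1}$$

at fixed points $0\le x_1<\cdots<x_n\le1$, the $\varepsilon_i$ being independent and standard normal. In vector form, $y=\theta+\sigma\varepsilon$. A shape restriction confines $\theta$ to a closed convex set $\Omega\subseteq\mathbb R^n$, and the maximum likelihood estimator $\hat\theta$ is the point of $\Omega$ nearest to $y$. Meyer and Woodroofe (2000) proposed the divergence

$$D=\sum_{i=1}^n\frac{\partial\hat\theta_i}{\partial y_i}\tag{2}$$

as a count of the parameters fitted. For monotone regression they proved two theorems. The first gives $E(D)=O(n^{1/3})$ and $E(D^2)=O(n)$ for every design. The second assumes a regular design and a positive continuous derivative. It shows that, to first order, the risk is $c_0\sigma^2E(D)$ and the expected residual sum of squares is $\sigma^2[n-c_1E(D)]$, for two constants which they found by simulation. Both proofs rest on the max-min formula for $\hat\theta$, and that formula is not available for convex regression.

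In this paper both theorems are extended to restrictions of every order. Call $\mu$ *1-convex* if it is nondecreasing. For $k\ge2$, call $\mu$ *$k$-convex* if it is continuous on $[0,1]$ and is, on $(0,1)$, a $(k-1)$-fold integral of a nondecreasing function $\mu^{(k-1)}$. Thus 2-convex means continuous and convex. For $v\in\mathbb R^n$, let $d_i(v)$ be $(k-1)!$ times the divided difference of $v$ at $x_i,\dots,x_{i+k-1}$, and put

$$\Omega_k=\{v: d_1(v)\le\cdots\le d_{n-k+1}(v)\},\qquad V(v)=\sum_{i=1}^{n-k}|d_{i+1}(v)-d_i(v)|.\tag{3}$$

If $n\le k$, then $\Omega_k=\mathbb R^n$ and $V=0$. By the Hermite–Genocchi formula, $d_i(\theta)$ is the mean of $\mu^{(k-1)}$ at a uniformly chosen convex combination of $x_i,\dots,x_{i+k-1}$. So a $k$-convex $\mu$ has $\theta\in\Omega_k$, and $V(\theta)$ is at most the total increase of $\mu^{(k-1)}$. When $\Omega=\Omega_k$ and $n>k$, Proposition 1 of Meyer and Woodroofe shows that $D-k$ is almost surely the number of knots of $\hat\theta$, that is, the number of strict inequalities in (3). Throughout,

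$$\alpha=\frac1{2k+1}.$$

Theorem 1 bounds the first two moments of $D$, for every design, in terms of $\log(en)+[nV(\theta)^2/\sigma^2]^\alpha$. Theorem 2 concerns designs with a limiting density $f$, approached at rate $o(n^{-\alpha})$. If $\mu^{(k-1)}$ is bounded or the design is equally spaced, it gives

$$n^{-\alpha}E(D)\to\kappa_k\int_0^1\Big[\frac{\mu^{(k)}(x)^2f(x)}{\sigma^2}\Big]^\alpha dx,\qquad c_0=1-\frac1{2k},\qquad c_1=1+\frac1{2k}.$$

Here $\mu^{(k)}$ is the derivative that exists almost everywhere, so it may vanish or be unbounded, and $\mu^{(k-1)}$ may jump. The constant $\kappa_k$ is defined by a variational problem for Brownian motion. It is not evaluated for $k\ge2$, but the bias correction does not need its value.

Much has been learned since 2000. For $k=1$, Zhang (2002) gave risk bounds with explicit constants for general errors. Groeneboom (2011) computed the constant $\kappa_1$, and his Remarks 2.6 and 2.7 contain a relation equivalent to $c_1=3/2$. For $k=2$ and nearly equally spaced designs, Guntuboyina and Sen (2015) bounded the risk by a multiple of $n^{1/5}$ up to a logarithm, and Chatterjee (2016) removed the logarithm. Bellec (2018) showed that the order can be $n^{1/3}$ for other designs when only the range of $\mu$ is bounded, and he gave adaptive bounds for higher order cones. Recent work determines the order of the worst case risk under random designs [Wang (2026)] and of the risk at individual signals [Shang (2026)]. Pointwise limit laws are due to Groeneboom, Jongbloed and Wellner (2001) for $k=2$; see Balabdaoui and Wellner (2007) for conditional results on $k$-monotone densities. To my knowledge, the exact limits of $E(D)$ and of the global risk, and the value of $c_1$, were not known for any $k\ge2$.

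The proofs avoid pointwise analysis of $\hat\theta$ and work with the reduction in the sum of squares achieved by fitting. This is a familiar quantity; see Chatterjee (2014) and Wang (2026). Several other devices are borrowed. Lemma 1 uses a discrete form of Alpert's (1993) basis and the thresholding argument of Donoho and Johnstone (1994). Lemma 2 adapts the truncation of Chatterjee (2016). The comparison of cell problems with free and fixed boundary values comes from stochastic homogenization, as in Dal Maso and Modica (1986). Differentiating a limit of convex functions is standard in statistical mechanics, and Pimentel (2014) used a related perturbation for Brownian motion with parabolic drift.

## 2. General convex restrictions

*The gain.* In this section $\Omega$ is any closed convex set containing $\theta$. Let $\hat v=\hat\theta-\theta$, and define the gain by

$$X=\tfrac12\big(\|y-\theta\|^2-\|y-\hat\theta\|^2\big)=\sup_{v\in\Omega-\theta}\big[\sigma\langle\varepsilon,v\rangle-\tfrac12\|v\|^2\big].\tag{4}$$

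Write $G(\sigma)=E(X)$, with $\Omega$ and $\theta$ held fixed. Unlike $D$, the gain increases with $\Omega$. The first result restates the basic identities of Meyer and Woodroofe in terms of $G$.

**Proposition 1.** *$G$ is convex and differentiable on $(0,\infty)$, and*

$$\sigma^2E(D)=\sigma G'(\sigma),\qquad E\|\hat v\|^2=2\sigma G'(\sigma)-2G(\sigma),\qquad E\|y-\hat\theta\|^2=n\sigma^2-2G(\sigma).\tag{5}$$

*Further,*

$$E\|\hat v\|^2\le\sigma^2E(D)\le2G(\sigma).\tag{6}$$

**Proof.** The gain is a supremum of affine functions of $\sigma$, and its unique maximizer $\hat v$ is continuous in $\sigma$. So $X$ is convex in $\sigma$ with derivative $\langle\varepsilon,\hat v\rangle$, which is bounded by $\sigma\|\varepsilon\|^2$. Projections are Lipschitz, so Stein's identity gives $G'(\sigma)=E\langle\varepsilon,\hat v\rangle=\sigma E(D)$. The other two identities follow from the two expressions in (4). The projection inequality $\langle y-\hat\theta,\hat v\rangle\ge0$ gives $\|\hat v\|^2\le\sigma\langle\varepsilon,\hat v\rangle\le2X$, and hence (6). □

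*Fluctuations.* Two standard facts will be used: the Poincaré inequality $\operatorname{Var}[\phi(\varepsilon)]\le E\|\nabla\phi(\varepsilon)\|^2$, and the bound $P\{|\phi(\varepsilon)-E\phi(\varepsilon)|>t\}\le2e^{-t^2/2}$ for 1-Lipschitz $\phi$. See Boucheron, Lugosi and Massart (2013). In addition, Theorem 2.2 of Bellec and Zhang (2021) shows that a Lipschitz map $\mathbb R^n\to\mathbb R^n$ with symmetric Jacobian $P$ at $\varepsilon$ satisfies

$$\operatorname{Var}(\operatorname{tr}P)\le E\operatorname{tr}(P^2)+E\|P\varepsilon\|^2.$$

**Proposition 2.** *$\operatorname{Var}(D)\le2E(D)$ and $\operatorname{Var}(\|\hat v\|^2)\le4\sigma^4E(D)$.*

**Proof.** Take $\sigma=1$. The projection is the gradient of a convex function and is 1-Lipschitz. So its Jacobian $P$ is almost everywhere symmetric, with eigenvalues in $[0,1]$. The projection is constant on the ray from $\hat\theta$ through $y$, so $P(y-\hat\theta)=0$ and $P\varepsilon=P\hat v$. Thus $\operatorname{Var}(D)\le E(D)+E\|\hat v\|^2$. The Poincaré inequality gives $\operatorname{Var}(\|\hat v\|^2)\le4E\|\hat v\|^2$. Now apply (6). □

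The proofs also involve variables of the form

$$Y=\sup_{v\in K}\big[\langle\xi,v\rangle-\tfrac12\|v\|^2-\pi(v)\big],\tag{7}$$

where $K$ is closed and convex, $0\in K$, $\pi$ is a seminorm (possibly zero), and $\xi_i=a_i\varepsilon_i$ for constants $|a_i|\le1$.

**Proposition 3.** *If $Y$ has the form (7), then $\operatorname{Var}(Y)\le2E(Y)$. If $Y_1,\dots,Y_r$ have that form and $\eta>0$, then*

$$E\big(\max_jY_j\big)\le(1+\eta)\max_jE(Y_j)+C_\eta\log(er),\tag{8}$$

*where $C_\eta$ depends only on $\eta$.*

**Proof.** Let $v^*$ be the maximizer in (7). Comparing it with $v=0$ and using strong concavity gives $\|v^*\|^2\le2Y$. The gradient of $Y$ in $\varepsilon$ has norm at most $\|v^*\|$. This yields the variance bound and shows that $\sqrt{2Y}$ is 1-Lipschitz. A union bound then gives

$$E\max_j\big(\sqrt{2Y_j}-E\sqrt{2Y_j}\big)^2\le C\log(er).$$

Relation (8) follows from $E\sqrt{2Y_j}\le\sqrt{2EY_j}$ and $(a+b)^2\le(1+\eta)a^2+(1+1/\eta)b^2$. □

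## 3. Restrictions of order $k$

*Bounds for $D$.* From now on $k\ge1$ is fixed, and $C$ denotes constants that depend only on $k$. The following result is proved in Section 4.

**Theorem 1.** *For every $n$, every design in $[0,1]$, every closed convex $\Omega\subseteq\Omega_k$ and every $\theta\in\Omega$,*

$$E(D)\le C\big[\log(en)+(n\Delta^2)^\alpha\big]\tag{9}$$

*and*

$$E(D^2)\le C\big[\log(en)+(n\Delta^2)^\alpha\big]^2,\tag{10}$$

*where $\Delta=V(\theta)/\sigma$.*

For $k=1$, (9) is the first moment bound of Meyer and Woodroofe, while (10) lowers their second moment bound from order $n$ to order $n^{2/3}$. By (6), the risk is at most $\sigma^2$ times the right side of (9). In particular, a bound on the slope of a convex function gives risk $O(n^{1/5})$ for every design, although a bound on its range does not. For equally spaced designs the range suffices, as is also shown in Section 4.

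**Corollary 1.** *Under the conditions of Theorem 1, if $x_i=i/n$ and $B=\max_i|\theta_i|/\sigma$, then*

$$E(D)\le C\big[\log^2(en)+(nB^2)^\alpha\big].\tag{11}$$

*Exact limits.* Now fix a $k$-convex function $\mu$ and let $n\to\infty$. The design and $\Omega$ depend on $n$, though this is not shown in the notation. Let $F_n$ be the empirical distribution function of the design points. There are three conditions.

**(A)** There is a distribution function $F$ with a density $f$ on $[0,1]$ for which

$$\sup_x|F_n(x)-F(x)|=o(n^{-\alpha}).\tag{12}$$

**(B)** Either $\mu^{(k-1)}$ is bounded, or $x_i=i/n$.

**(C)** $\Omega$ is a closed convex subset of $\Omega_k$. It contains the vector of values of every $k$-convex function that agrees with $\mu$ near $0$ and near $1$.

Condition (A) holds almost surely for a design sampled from $f$. Condition (C) holds for $\Omega_k$, and for the closure of the set of value vectors of $k$-convex functions. It also holds for bounded monotone, increasing convex and Lipschitz convex regression, provided that $\mu$ obeys the restriction. Let

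$$\Lambda=\int_0^1\Big[\frac{\mu^{(k)}(x)^2f(x)}{\sigma^2}\Big]^\alpha dx.$$

**Theorem 2.** *There is a constant $0<\kappa_k<\infty$, depending only on $k$, with the following property. If (A), (B) and (C) hold, then $\Lambda<\infty$ and*

$$n^{-\alpha}E(D)\to\kappa_k\Lambda,\tag{13}$$

$$n^{-\alpha}E\|\hat\theta-\theta\|^2\to\Big(1-\frac1{2k}\Big)\kappa_k\sigma^2\Lambda,\tag{14}$$

$$n^{-\alpha}\big[n\sigma^2-E\|y-\hat\theta\|^2\big]\to\Big(1+\frac1{2k}\Big)\kappa_k\sigma^2\Lambda.\tag{15}$$

The proof is in Section 5. Taking $\mu$ to be a positive multiple of $x^k$ shows that the second term in (9) has the right order.

For $k=1$, condition (B) is automatic, and the change of variable $x\mapsto F(x)$ covers any continuous strictly increasing $F$. So Theorem 2 contains the second theorem of Meyer and Woodroofe, without its assumption on the derivative. In this case $\kappa_1\approx1.328$, by Groeneboom (2011).

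Proposition 2 shows that the expectations in (13) and (14) may be removed.

**Corollary 2.** *Under the conditions of Theorem 2, $n^{-\alpha}D$ and $n^{-\alpha}\|\hat\theta-\theta\|^2$ converge in mean square to the limits in (13) and (14).*

*Variance estimation.* For a constant $c\ge0$, let

$$\tilde\sigma_c^2=\frac{\|y-\hat\theta\|^2}{\max(n-cD,\;n/2)}.$$

The maximum likelihood estimator corresponds to $c=0$.

**Proposition 4.** *Under the conditions of Theorem 2,*

$$n^{1-\alpha}E(\tilde\sigma_c^2-\sigma^2)\to\Big(c-1-\frac1{2k}\Big)\kappa_k\sigma^2\Lambda,\tag{16}$$

*and $\sqrt n(\tilde\sigma^2_c-\sigma^2)$ is asymptotically normal with mean $0$ and variance $2\sigma^4$.*

**Proof.** Let $Z=\min(cD,n/2)$ and $A=\|y-\hat\theta\|^2-n\sigma^2+\sigma^2Z$. Then

$$\tilde\sigma_c^2-\sigma^2=\frac An+\frac{AZ}{n(n-Z)}.$$

By Theorem 2 and Propositions 2 and 3, both $E(D^2)$ and $E(X^2)$ are $O(n^{2\alpha})$. Hence $0\le E(cD-Z)\le2c^2E(D^2)/n=o(n^\alpha)$. So $n^{-\alpha}E(A)$ tends to the right side of (16), by (13) and (15).

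Next, $A=\sigma^2(\|\varepsilon\|^2-n)-2X+\sigma^2Z$, so that $E(A^2)=O(n)$. By the Schwarz inequality, the last term in the display has absolute mean $O(n^{\alpha-3/2})$. This proves (16). It also shows that $\sqrt n(\tilde\sigma_c^2-\sigma^2)=\sigma^2(\|\varepsilon\|^2-n)/\sqrt n+o_p(1)$. □

When $\Lambda>0$, then, $c=1+1/(2k)$ is the only constant that removes the leading term of the bias. Using the monotone value $3/2$ in convex regression overcorrects by one fifth of the original bias.

## 4. Proof of Theorem 1

Dividing $y$, $\theta$ and $\Omega$ by $\sigma$ reduces the problem to $\sigma=1$. By (6) and Proposition 2, it suffices to bound $G=G(1)$, and for this $\Omega$ may be enlarged to $\Omega_k$.

For an interval $I$ of indices, define $\Omega_k(I)$ and $V_I$ as in (3) from the points $x_i$, $i\in I$, and let

$$Q_I(v)=\sum_{i\in I}\big(\varepsilon_iv_i-\tfrac12v_i^2\big).$$

The restriction of a vector in $\Omega_k$ lies in $\Omega_k(I)$, and the sum of $V_I(v)$ over disjoint intervals is at most $V(v)$. In particular, if the indices are split into intervals, then $G$ is at most the sum of the expected gains of the pieces.

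An expansion in the falling factorial basis [Wang, Smola and Tibshirani (2014)] is needed. Let $p_j$ be the polynomial of degree less than $k$ that interpolates $v$ at $x_j,\dots,x_{j+k-1}$. Then $p_{j+1}-p_j$ vanishes at $x_{j+1},\dots,x_{j+k-1}$, and its coefficient of $x^{k-1}$ is $[d_{j+1}(v)-d_j(v)]/(k-1)!$. Summing over $j$ gives

$$v_i=p_1(x_i)+\sum_j[d_{j+1}(v)-d_j(v)]\psi_j(x_i),\qquad \psi_j(x)=\frac{\mathbf 1\{x\ge x_{j+k}\}}{(k-1)!}\prod_{l=1}^{k-1}(x-x_{j+l}).\tag{17}$$

Consequently, if the points of $I$ lie in an interval of length $\ell$, then on $I$ the vector $v$ is uniformly within $\ell^{k-1}V_I(v)$ of a polynomial of degree less than $k$.

**Lemma 1.** *Suppose that $m$ design points lie in an interval of length $\ell>0$, and let $\xi$ be as in (7). Then for all $\tau>0$,*

$$E\sup_{v\in\mathbb R^m}\big[\langle\xi,v\rangle-\tfrac12\|v\|^2-\tau V(v)\big]\le C\Big[1+\Big(\frac{m\ell^{2k-2}}{\tau^2}\Big)^{1/(2k-1)}\Big].$$

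**Proof.** Take the interval to be $[0,\ell]$. For $j\ge0$, group the indices into blocks of level $j$ according to which interval $((r-1)2^{-j},r2^{-j}]$ contains $(x_i/\ell+i/m)/2$. The points of such a block span a length at most $2^{1-j}\ell$. A block with more than one point has at most $2^{2-j}m$ points.

Let $S_j$ be the space of vectors that are polynomials of degree less than $k$ on each block of level $j$. These spaces increase to $\mathbb R^m$, and $\dim S_j\le k2^j$. The orthogonal complement of $S_j$ in $S_{j+1}$ has an orthonormal basis with at most $2k$ vectors supported on each block of level $j$. Write $v_{jr}$ and $\xi_{jr}$ for the coefficients of $v$ and $\xi$ in this basis. Each basis vector is orthogonal to polynomials of degree less than $k$, so the remark after (17) gives

$$\sum_r|v_{jr}|\le C\rho\,2^{-j(k-1/2)}V(v),\qquad \rho=m^{1/2}\ell^{k-1}.$$

Therefore

$$\sum_{j\ge j_0}(j-j_0)\sum_r|v_{jr}|\le C\rho\,2^{-j_0(k-1/2)}V(v).$$

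Let $j_0\ge0$ be the least integer for which the factor multiplying $V(v)$ here is at most $\tau$. Then $2^{j_0}\le C[1+(\rho/\tau)^{2/(2k-1)}]$. Replace $\tau V(v)$ by the double sum and maximize over each coefficient separately. The supremum in the lemma is then seen to be at most

$$\tfrac12\|\Pi\xi\|^2+\tfrac12\sum_{j\ge j_0}\sum_r\big(|\xi_{jr}|-(j-j_0)\big)_+^2,$$

where $\Pi$ is the projection on $S_{j_0}$. Each $\xi_{jr}$ is centered normal with variance at most one. So the expectation is at most

$$k2^{j_0}\Big[1+\sum_{i\ge0}2^iE(|\varepsilon_1|-i)_+^2\Big]\le C2^{j_0}.\qquad\square$$

The set $\Omega_k-\theta$ contains vectors of arbitrarily large variation. The next lemma shows that they contribute only a logarithm. For $\Delta\ge V(\theta)$, let

$$X_I=\sup\{Q_I(v):\ v+\theta\in\Omega_k(I),\ V_I(v)\le2\Delta\},\qquad X_\emptyset=0.$$

**Lemma 2.** *For every $\eta>0$,*

$$G\le(1+\eta)\max_IE(X_I)+(C+C_\eta)\log(en),$$

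*where $C_\eta$ depends only on $\eta$.*

**Proof.** Assume $n>k$, the other case being trivial. Let $Y$ be the supremum of $Q_I(v)$ over all intervals $I$ and all monotone $v$. For a fixed $I$ and a fixed direction of monotonicity, the supremum is half the squared norm of the projection of $\varepsilon$ on the monotone cone. Its mean is $\frac12\sum_{j\le|I|}1/j$; see Amelunxen, Lotz, McCoy and Tropp (2014). So $E(Y)\le C\log(en)$, by (8). Another application of (8) completes the proof, once it is shown that

$$X\le\max_IX_I+2^{k-1}Y.$$

Let $\omega=\theta+v\in\Omega_k$. First suppose that $k=1$. Let $\omega'$ be $\omega$ truncated to $[\theta_1,\theta_n]$, and put $v'=\omega'-\theta$ and $v''=\omega-\omega'$. Then $\omega'$ and $v''$ are nondecreasing, $V(v')\le2\Delta$, and $v_i'v_i''\ge0$ for all $i$. So, on the full index set, $Q(v)\le Q(v')+Q(v'')$, which gives the claim.

Now suppose that $k\ge2$, and let

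$$a=\#\{i:d_i(\omega)<d_1(\theta)\},\qquad b=\#\{i:d_i(\omega)\le d_{n-k+1}(\theta)\}.$$

On $I=\{a+1,\dots,b\}$ one has $V_I(\omega)\le\Delta$, so $V_I(v)\le2\Delta$ and $Q_I(v)\le X_I$. On $\{1,\dots,a\}$ all divided differences of $v$ of order $k-1$ are negative, and on $\{b+1,\dots,n\}$ they are positive.

Where the divided differences of one order keep their sign, those of the next lower order are monotone, and so form at most two runs of constant sign. By induction, $v$ consists of at most $2^{k-2}$ monotone runs on each of the two outer intervals. This count also holds for an interval with fewer than $k$ points. The outer intervals thus contribute at most $2^{k-1}Y$. □

**Proof of Theorem 1.** Suppose that the design lies in an interval of length $\ell$, and let $\Delta=V(\theta)$. Since $V_I(v)\le2\Delta$ in the definition of $X_I$, Lemma 1 gives

$$E(X_I)\le2\tau\Delta+C\big[1+(n\ell^{2k-2}/\tau^2)^{1/(2k-1)}\big].$$

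Take $\tau=(n\ell^{2k-2}\Delta^2)^\alpha/\Delta$, or let $\tau\to\infty$ if $\Delta=0$. Lemma 2 then yields

$$G\le C\big[\log(en)+(n\ell^{2k-2}V(\theta)^2)^\alpha\big].\tag{18}$$

With $\ell=1$, this and (6) give (9). Relation (10) follows from (9) and Proposition 2. □

**Proof of Corollary 1.** The cone $\Omega_k$ is unchanged by an affine map of the design, so take $x_i=i$. Then $d_i(\theta)$ is the ordinary difference of order $k-1$. The difference of that order with step $r$, divided by $r^{k-1}$, is an average of $d_i(\theta),\dots,d_{i+(k-1)(r-1)}(\theta)$. It is at most $2^{k-1}Br^{1-k}$ in absolute value.

Let $I$ be an interval with $|I|>k$ and with at least $|I|$ indices on each side. Take $r=\lfloor|I|/k\rfloor$, and compare $d_i(\theta)$ with such averages to its left and to its right. Since $d_i(\theta)$ is nondecreasing, $|d_i(\theta)|\le CB|I|^{1-k}$ for $i\in I$. Hence $|I|^{k-1}V_I(\theta)\le CB$. This last bound is trivial when $|I|\le k$.

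Split $\{1,\dots,n\}$ into intervals of these two kinds, with lengths that grow geometrically from both ends. Applying (18) to each and adding gives

$$G\le C\big[\log^2(en)+(nB^2)^\alpha\big].\tag{19}$$

Now use (6). □

## 5. Proof of Theorem 2

Let $h=n^{-\alpha}$, so that $nh^{2k+1}=1$. Until the last step $\sigma=1$, and the aim is to prove that

$$hG\to\gamma_k\Lambda\tag{20}$$

for a constant $\gamma_k$ defined next.

*A Brownian problem.* Let $W$ be a standard Brownian motion. For $u$ of bounded variation on $[0,L]$, let $\|u\|_*$ be the sum of its supremum norm and its total variation, and read $\int u\,dW$ as a Riemann–Stieltjes integral. For any smooth $W_1$, integration by parts gives

$$\Big|\int u\,dW\Big|\le2\|W-W_1\|_\infty\|u\|_*+\|W_1'\|_2\|u\|_2.\tag{21}$$

The function $W_1$ may be chosen uniformly close to $W$. So for every continuous path, and $u$ of bounded variation,

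$$\int u_n\,dW\to\int u\,dW\quad\text{if }\ \|u_n-u\|_2\to0\ \text{ and }\ \sup_n\|u_n\|_*<\infty.\tag{22}$$

For $q>0$ let

$$\Gamma(L,q)=\sup\Big\{\int u\,dW-\tfrac12\|u\|_2^2:\ u\in C_c^\infty(0,L),\ u^{(k)}\ge-q\Big\},\tag{23}$$

and let $g(L)=E\Gamma(L,1)$ and $g(0)=0$. For $L>0$ one has $g(L)>0$, since a nonzero admissible $u$ gives a positive value with positive probability. Also $g$ is superadditive, since admissible functions on adjacent intervals may be added. Hence

$$\gamma_k:=\sup_{L>0}\frac{g(L)}L=\lim_{L\to\infty}\frac{g(L)}L\in(0,\infty].$$

Three further properties are needed. With $\Gamma=\Gamma(L,q)$ and $\lambda\ge1$,

$$E(\Gamma)=g(Lq^{2\alpha}),\qquad\Gamma(L,\lambda q)\le\lambda\Gamma,\qquad E(\Gamma^2)\le(E\Gamma)^2+2E(\Gamma).\tag{24}$$

The first follows from Brownian scaling, on writing $u(t)=q^\alpha\phi(q^{2\alpha}t)$. The second follows on dividing $u$ by $\lambda$. For the third, note that the supremum in (23) may be taken over a fixed countable set. Apply Proposition 3 to the convex hulls of $0$ and finite subsets of it, and use monotone convergence.

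*Cells.* Fix an integer $L\ge64$, and cut $[0,1]$ into cells at the multiples of $Lh$. The cells are closed on the right, and the first contains $0$. A cell is identified with the set of indices of its design points. Let $J_n(x)$ be the cell containing $x$, and let $f_n(x)$ be its number of design points divided by $nLh$.

Call $x\in(0,1)$ *regular* if $F'(x)=f(x)$ and $\mu^{(k-1)}$ is differentiable at $x$. Almost every $x$ is regular. By (12), $f_n\to f$ at regular points and in $L^1$.

Consider a regular $x$ with $f(x)>0$, and let $q=\mu^{(k)}(x)\sqrt{f(x)}$. For large $n$, write $J_n(x)=(a,a+Lh]$ and renumber its design points as $a+ht_1<\cdots<a+ht_m$. Put $w=L/m$ and $\mu_n(t)=w^{-1/2}\mu(a+ht)$. Then (12) and regularity give

$$w\sim\frac{h^{2k}}{f(x)},\qquad\max_i|t_i-iw|\to0,\qquad\sup_{0\le t\le L}\big|\mu_n^{(k-1)}(t)-\mu_n^{(k-1)}(0)-qt\big|\to0.\tag{25}$$

In computing expectations for this one cell, one may take $\varepsilon_i=[W(iw)-W((i-1)w)]/\sqrt w$, with the same $W$ for all $n$. For $v\in\mathbb R^m$, let $\bar v$ be the step function equal to $v_i/\sqrt w$ on $((i-1)w,iw]$. Then $\langle\varepsilon,v\rangle=\int\bar v\,dW$ and $\|v\|=\|\bar v\|_2$.

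**Lemma 3.** *If (A) and (C) hold, then $\liminf hG\ge\gamma_k\Lambda$. Moreover, $\gamma_k<\infty$.*

**Proof.** For a cell $J$, let $Z_J\ge0$ be the supremum of $Q_J$ over the value vectors of functions $\phi$ for which $\mu+\phi$ is $k$-convex and $\phi$ has compact support in the interior of $J$. Such perturbations in different cells may be added. So (C) gives

$$hG\ge h\sum_JE(Z_J)\ge\frac1L\int_0^1E\big(Z_{J_n(x)}\big)\,dx.$$

Let $x$ be regular with $f(x)>0$ and $q>0$. Let $u\in C_c^\infty(0,L)$ satisfy $\min u^{(k)}>-q$, and let $K\subset(0,L)$ be a nondegenerate compact interval containing its support. The Stieltjes measure $M_n$ of $\mu_n^{(k-1)}$ converges weakly to $q\,dt$, by (25).

Let $p_n$ be the projection of $u^{(k)}/q$ on the polynomials of degree less than $k$ in $L^2(K,M_n)$. The Gram matrices converge to a nonsingular limit, and $\int t^ju^{(k)}(t)\,dt=0$ for $j<k$. So $p_n\to0$, and

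$$\rho_n=(u^{(k)}/q-p_n)\mathbf 1_K\ge-1$$

for large $n$. Put

$$u_n(t)=\int_{[0,t]}\frac{(t-r)^{k-1}}{(k-1)!}\,\rho_n(r)\,M_n(dr).$$

When $k=1$, an atom at $r=t$ is to be counted with mass $\mu_n(t)-\mu_n(t-)$.

Since $\rho_n$ is orthogonal to the polynomials, $u_n$ vanishes outside $K$. Since $(1+\rho_n)M_n\ge0$, the function $\mu_n+u_n$ is $k$-convex. Thus $v_i=\sqrt w\,u_n(t_i)$ is admissible in $Z_{J_n(x)}$. By (25), $\bar v\to u$ uniformly, and $\|\bar v\|_*$ is bounded. So (22) gives

$$\liminf_nZ_{J_n(x)}\ge\int u\,dW-\tfrac12\|u\|_2^2.$$

The supremum of the right side over the functions $u$ considered is $\Gamma(L,q)$. Two uses of Fatou's lemma and (24) now give

$$\liminf_nhG\ge\frac1L\int_0^1g\big(L[\mu^{(k)}(x)^2f(x)]^\alpha\big)\,dx.$$

Let $L\to\infty$ and use Fatou's lemma again to get the first assertion. For $\mu(x)=x^k/k!$, $x_i=i/n$ and $\Omega=\Omega_k$, one has $\Lambda=1$, and $hG$ is bounded by (18). So $\gamma_k<\infty$. □

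For the upper bound, it must be shown that little is lost by requiring $u$ to vanish near the ends of a cell. Let $\ell=L^{2/3}$. Choose a smooth $\chi$ with values in $[0,1]$ that equals one on $[\ell,L-\ell]$, vanishes outside $[\ell/2,L-\ell/2]$, and satisfies $|\chi^{(j)}|\le C/\ell$ for $1\le j\le k$.

**Lemma 4.** *Let $0\le q<q'$ and $0<\beta<1/2$. There is a constant $C_1$, depending only on $k$, $q'$ and $\beta$, for which the following holds when $L$ is large. If $u$ has bounded variation on $[0,L]$ and $u^{(k)}\ge-q$ on $(0,L)$ in the sense of distributions, then*

$$\int\chi u\,dW-\frac{1-\beta}2\|u\|_2^2\le\frac{\Gamma(L,q')}{1-2\beta}+C_1\frac{\Gamma(L,q')^2}{\ell^2}.$$

**Proof.** Convolution with a narrow smooth probability density preserves the constraint on $[1,L-1]$. So, by (22), it may be assumed that $u$ is smooth there, and $\|u\|_2$ may be replaced by the norm $r$ of $u$ in $L^2[1,L-1]$.

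The function $u^{(k-1)}(t)+qt$ is nondecreasing. Its value at $t$ therefore lies between its averages against a fixed smooth probability density translated to $(t-1,t)$ and to $(t,t+1)$. Integrating by parts in these averages gives $|u^{(k-1)}|\le C(q+r)$ on $[2,L-2]$.

On each unit interval in $[2,L-2]$, then, $u$ differs from a Taylor polynomial by a function whose derivatives of orders $0,\dots,k-1$ are at most $C(q+r)$. That polynomial has $L^2$ norm at most $C(q+r)$ on the interval. By equivalence of norms, $|u^{(j)}|\le C(q+r)$ on $[2,L-2]$ for all $j<k$.

Leibniz's rule now gives, for large $L$,

$$(\chi u)^{(k)}\ge-q-\frac{C(q+r)}\ell\ge-q'\Big(1+\frac{Cr}{q'\ell}\Big).$$

The same lower bound holds for the $k$th derivative of $\phi=(1-2\beta)\chi u$, which lies in $C_c^\infty(0,L)$. Since $\|\chi u\|_2\le r$, the left side in the lemma is at most

$$\frac{\int\phi\,dW-\frac12\|\phi\|_2^2}{1-2\beta}-\frac\beta2r^2\le\Big(1+\frac{Cr}{q'\ell}\Big)\frac{\Gamma(L,q')}{1-2\beta}-\frac\beta2r^2,$$

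by (24). Maximizing over $r$ completes the proof. □

Fix $\eta>0$, let $\tau=\eta/h$, and for an interval $I$ of indices define

$$T_I=\sup\{Q_I(v)-\tau V_I(v):\ v+\theta\in\Omega_k(I)\}\ge0.$$

If $I\subseteq J_n(x)$, then $I$ has at most $nLhf_n(x)$ points in an interval of length $Lh$. So Lemma 1 gives

$$E(T_I)\le C\big[1+L(f_n(x)/\eta^2)^{1/(2k-1)}\big].\tag{26}$$

Let $U_L(x)=\limsup_nE(T_{J_n(x)})$.

**Lemma 5.** *If (A) holds and $x$ is regular, then*

$$\limsup_{L\to\infty}\frac{U_L(x)}L\le\gamma_k\big[\mu^{(k)}(x)^2f(x)\big]^\alpha.$$

**Proof.** If $f(x)=0$, this follows from (26). Otherwise use the notation of (25), and fix $0<\beta<1/2$ and $q'>q$. On $J_n(x)$, write $Q(v)-\tau V(v)=A_1(v)+A_2(v)$, where

$$A_1(v)=\sum_i\chi(t_i)\varepsilon_iv_i-\frac{1-\beta}2\|v\|^2-\frac\tau2V(v),$$

$$A_2(v)=\sum_i[1-\chi(t_i)]\varepsilon_iv_i-\frac\beta2\|v\|^2-\frac\tau2V(v).$$

The errors enter $A_2$ only through two intervals of length $\ell h$, each containing $[\ell f(x)+o(1)]nh$ design points. Apply Lemma 1 to each of them, after replacing $v$ by $v/\beta$. This gives

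$$\limsup_nE\sup_vA_2(v)\le\frac C\beta\big[1+\ell(f(x)/\eta^2)^{1/(2k-1)}\big],$$

which is $o(L)$ as $L\to\infty$.

Let $T'_n$ be the maximum of $A_1$ over the $v$ admissible in $T_{J_n(x)}$. After rescaling $v$, the variable $(1-\beta)T_n'$ has the form (7). So $T_n'$ is bounded in $L^2$ for fixed $L$, by Lemma 1 and Proposition 3, and

$$\limsup_nE(T'_n)\le E\big(\limsup_nT'_n\big).$$

Fix a path of $W$, and let $v=v^n$ attain $T_n'$, so that $A_1(v)\ge0$. Apply (17) in the variable $t$ to write

$$w^{-1/2}v_i=p_n(t_i)+\sum_jc_j\psi_j(t_i),$$

and let $b_j$ be the corresponding coefficients of $\theta$. Admissibility means that $c_j\ge-b_j$ for all $j$. The partial sums of the $b_j$ are differences of averages of $\mu_n^{(k-1)}$ over intervals whose lengths tend to zero. So (25) shows that $\sum_jb_j\delta_{t_j}$ converges weakly to $q\,dt$ on $[0,L]$.

Let $S=\sum_j|c_j|$. Then $S=h^{k-1}w^{-1/2}V(v)$, and so $\tau V(v)\ge\eta S/[2\sqrt{f(x)}]$ for large $n$, by (25). Each $\psi_j$ is nondecreasing on $[0,L]$ with values in $[0,L^{k-1}]$. By (25), the norm $[w\sum_ip(t_i)^2]^{1/2}$ of a polynomial $p$ of degree less than $k$ controls its coefficients, uniformly in large $n$. It follows that

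$$\|p_n\|_\infty+\|\bar v\|_*\le C_L(\|\bar v\|_2+S),$$

where $C_L$ does not depend on $n$.

The first term of $A_1(v)$ is $\int\bar\chi\bar v\,dW$, where $\bar\chi$ is the step function with values $\chi(t_i)$. By (21), with $W_1$ close enough to $W$, this term is at most $\tau V(v)/4+C_2\|\bar v\|_2$, where $C_2$ depends on the path but not on $n$. Since $A_1(v)\ge0$, both $\|\bar v\|_2$ and $S$ are bounded in $n$.

Pass to a subsequence along which $T_n'$ tends to its limit superior, $p_n\to p$, and the measures $\sum_jc_j\delta_{t_j}$ and $\sum_j|c_j|\delta_{t_j}$ converge weakly. Call the first limit measure $\nu$; then $\nu\ge-q\,dt$. The gaps between the $t_i$ tend to zero. So $\bar v$ converges boundedly, except at countably many points, to

$$u(t)=p(t)+\int_{[0,t]}\frac{(t-r)^{k-1}}{(k-1)!}\,\nu(dr).$$

This $u$ satisfies the conditions of Lemma 4. Dropping the penalty and using (22),

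$$\limsup_nT_n'\le\int\chi u\,dW-\frac{1-\beta}2\|u\|_2^2.$$

By (24), $E\Gamma(L,q')\le\gamma_kL(q')^{2\alpha}$ and $E[\Gamma(L,q')^2]/\ell^2=O(L^{2/3})$. Lemma 4 and the bound for $A_2$ therefore give

$$\limsup_{L\to\infty}\frac{U_L(x)}L\le\frac{\gamma_k(q')^{2\alpha}}{1-2\beta}.$$

Finally, let $\beta\to0$ and $q'\downarrow q$. □

**Proof of (20).** By Lemma 3, only the upper bound remains, and $\Omega$ may be enlarged to $\Omega_k$.

Suppose first that $\mu^{(k-1)}$ is bounded, and let $\Delta$ be its total increase. An interval $I$ of indices is a union of whole cells and at most two partial cells $I_1$ and $I_2$. Since $V_I(v)\le2\Delta$ in the definition of $X_I$,

$$X_I\le2\tau\Delta+\sum_JT_J+T_{I_1}+T_{I_2}.$$

The largest proportion of design points in a cell tends to zero, by (A). So (26) shows that the last two terms have expectation $o(1/h)$, uniformly in $I$. The same is true of the term for the final cell, which may be shorter than the others. Lemma 2 then gives

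$$hG\le(1+\eta)\Big[2\eta\Delta+\frac1L\int_0^1E\big(T_{J_n(x)}\big)\,dx\Big]+o(1).$$

By (26), the integrand is at most a constant multiple of $1+f_n$, which converges almost everywhere and in $L^1$. So Fatou's lemma gives

$$\limsup_nhG\le(1+\eta)\Big[2\eta\Delta+\int_0^1\frac{U_L(x)}L\,dx\Big].$$

By (26) again, $U_L/L\le C(1+f/\eta^2)$ almost everywhere, for every $L$. Let $L\to\infty$, using Fatou's lemma and Lemma 5, and then let $\eta\to0$. The result is $\limsup hG\le\gamma_k\Lambda$. Here $\Lambda<\infty$, by Lemma 3 and (18).

Now suppose that $x_i=i/n$, and let $B=\sup|\mu|$. Then $\Lambda<\infty$, by Lemma 3 and (19). Split the design at $\delta$ and $1-\delta$. By (19), each outer piece contributes at most $C(\delta B^2)^\alpha$ to $\limsup hG$. On the middle piece $\mu^{(k-1)}$ is bounded. So the case just proved applies after an affine change of variable, and that piece contributes at most

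$$\gamma_k\int_\delta^{1-\delta}\mu^{(k)}(x)^{2\alpha}\,dx\le\gamma_k\Lambda.$$

Letting $\delta\to0$ completes the proof of (20). □

**Proof of Theorem 2.** For any $\sigma>0$, apply (20) to $\mu/\sigma$ and $\Omega/\sigma$. Since $2-2\alpha=4k\alpha$, this gives

$$hG(\sigma)\to\gamma_k\sigma^2\Lambda=\gamma_k\sigma^{4k\alpha}\int_0^1\big[\mu^{(k)}(x)^2f(x)\big]^\alpha dx.$$

The functions on the left are convex and differentiable in $\sigma$, and the limit is differentiable. So the derivatives converge as well [Rockafellar (1970), Theorem 25.7], and

$$h\sigma G'(\sigma)\to4k\alpha\gamma_k\sigma^2\Lambda.$$

Put

$$\kappa_k=\frac{4k}{2k+1}\,\gamma_k,$$

so that $2\gamma_k=[1+1/(2k)]\kappa_k$. Substituting the two limits in (5) gives (13), (14) and (15). □
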